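# ON THE FIXED-TIME $L^p$ CONVERGENCE OF PARTICLE FILTERS, UNIFORMLY OVER CLASSES OF TEST FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mbalawata and Särkkä (2014) studied the $L^4$ error of a thresholded particle filter for one test function. We bound the $L^p$ norm of the largest error over any countable class whose envelope is $p$-integrable under the filtering distribution. The time is fixed, the thresholds are positive and below the predictive likelihoods, and the number of redraws is capped. Let $e_n$ be the corresponding error of $n$ exact independent samples. For bounded weights and large $N$, the particle error lies, up to constants independent of the class, between $e_N$ and the average of $e_1,\dots,e_N$ plus an $O(N^{-1/2})$ term. No entropy or smoothness condition is needed. A similar result holds for unbounded weights with bounded forward and backward conditional moments of an order above $\max\{p,2\}$. In both cases the filter has the uniform rate $N^{-\beta}$, $0<\beta\le 1/2$, if and only if exact sampling has it. The backward condition cannot be dropped.

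***Index Terms*—** Particle filter; uniform convergence; empirical process; importance distribution; unbounded function

## 1. INTRODUCTION

For a state space model

$$x_t\sim f_t(\cdot\mid x_{t-1}),\qquad y_t\sim g_t(\cdot\mid x_t),\tag{1}$$

a particle filter [1, 2] replaces the law $\pi_t$ of $x_t$ given $y_{1:t}$ by the empirical measure $\pi_t^N$ of $N$ interacting samples. One run is often used for many test functions at once, as when a credible region is chosen by looking at the particles. The relevant error is then

$$\sup_{\phi\in\mathcal F}\Big|\int\phi\,\mathrm d\pi_t^N-\int\phi\,\mathrm d\pi_t\Big|\tag{2}$$

for a class $\mathcal F$. The Kolmogorov and 1-Wasserstein distances have this form.

For one unbounded function, $L^4$ bounds were given in [3] for the bootstrap filter and in [4] for general importance distributions with bounded weights. Moment conditions on the weights are treated in [5, 6] and, for one importance sampling step, in [7]. Time-uniform bounds under Lyapunov conditions appear in [8].

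For the supremum (2), the closest work is that of Del Moral and Ledoux [9]; see also [10]. They obtain Glivenko–Cantelli and Donsker theorems for bounded classes under covering number conditions that hold uniformly over all probability measures. Recent bounds in the Kolmogorov distance [11] and the Wasserstein distance [12] use regularity of the model. Unlike [8, 10, 11], we do not control the dependence on time.

In this paper we strengthen the theorem of [4] to a two-sided comparison of (2) with the error of independent sampling from $\pi_t$. Uniform rates for independent samples then carry over to the filter, however they were proved. We know of no earlier comparison of this kind for arbitrary classes.

The model for the result is the theorem of Giné and Zinn [13] on Efron's bootstrap, which concerns one resampling step with equal weights. Symmetrization, Poissonization and the layer decomposition behind multiplier inequalities are borrowed from that literature [13–16]. To handle repeated, interacting selection, we compare the particles with independent branching trees. We then bound the size of a tree uniformly in the position of any one of its leaves.

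## 2. PARTICLE FILTERING

The observations are fixed and the state space is standard Borel. Write $(\nu,\phi)=\int\phi\,\mathrm d\nu$. The importance kernels $q_s$ may depend on the observations, and the weights $\rho_s\ge0$ satisfy

$$\rho_s(x,x')\,q_s(\mathrm dx'\mid x)=g_s(y_s\mid x')\,f_s(\mathrm dx'\mid x).$$

With $\mu_s(\mathrm dx,\mathrm dx')=\pi_{s-1}(\mathrm dx)\,q_s(\mathrm dx'\mid x)$, the Bayesian filter is

$$(\pi_s,\phi)=\frac{(\mu_s,\rho_s\phi)}{c_s},\qquad c_s=(\mu_s,\rho_s).\tag{3}$$

Under $\mu_s$, a function of one state is always evaluated at $x'$.

Fix thresholds $\gamma_s$, an integer $m\ge1$, and for each $N$ a doubly stochastic matrix $(\alpha_j^i)$. The usual filter corresponds to the identity matrix.

**Algorithm 2.1** (Modified particle filter with at most $m$ attempts).

1. Draw $x_0^1,\dots,x_0^N$ independently from $\pi_0$, and set $s=1$.
2. Independently for each $i$, choose $j$ with probability $\alpha^i_j$, draw $\tilde x_s^i\sim q_s(\cdot\mid x_{s-1}^j)$, and put $\xi_s^i=(x_{s-1}^j,\tilde x_s^i)$.
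3. Accept the sample if $c_s^N=N^{-1}\sum_i\rho_s(\xi_s^i)\ge\gamma_s$. Otherwise reject it and repeat step 2. After $m$ rejections at time $s$, stop and set $\pi_u^N=0$ for all $u\ge s$.
4. Draw $x_s^1,\dots,x_s^N$ independently from the points $\tilde x_s^i$, with probabilities proportional to $\rho_s(\xi_s^i)$.
5. Set $\pi_s^N=N^{-1}\sum_i\delta_{x_s^i}$, increase $s$, and go to step 2.

This is the algorithm of [4], with each weight evaluated at the ancestor actually drawn and with a cap on the attempts. Example 4.4 shows that without a cap the $L^4$ error can be infinite under the hypotheses of [4].

## 3. UNIFORM CONVERGENCE WITH GENERAL IMPORTANCE DISTRIBUTION

Fix $t\ge1$, $1\le p<\infty$ and $r\in(\max\{p,2\},\infty]$. Our conditions, for $s=1,\dots,t$, are as follows.

- **H0:** $0<\gamma_s<c_s$.
- **H1:** There is a finite constant $C_\rho$ with the following property. If $r=\infty$, then $\rho_s\le C_\rho$. If $r<\infty$, then for all $x$ and all measurable $F\ge0$,
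$$\int\rho_s(x,x')^r\,q_s(\mathrm dx'\mid x)\le C_\rho,\qquad(\mu_s,\rho_s^rF)\le C_\rho\,(\pi_s,F).\tag{4}$$
- **H2:** $\mathcal F$ is a countable class of measurable real functions with $(\pi_t,\sup_{\phi\in\mathcal F}|\phi|^p)<\infty$.

We call the two parts of (4) the *forward* and *backward* conditions. The backward condition says that $\mathbb E[\rho_s(x_{s-1},x_s)^{r-1}\mid x_s,y_{1:s}]$ is essentially bounded under the model. Bounded weights satisfy (4) for every finite $r$.

For independent $X_1,X_2,\dots\sim\pi_t$, define

$$e_n=\Big\|\sup_{\phi\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\phi(X_i)-(\pi_t,\phi)\Big|\Big\|_p,\qquad D_N=\Big\|\sup_{\phi\in\mathcal F}\big|(\pi_t^N,\phi)-(\pi_t,\phi)\big|\Big\|_p.$$

**Theorem 3.1.** *Suppose that H0, H1 and H2 hold. Then Algorithm 2.1 has the following properties, with constants $c,C,C_{p'},N_0\in(0,\infty)$ that depend neither on $N$ nor on $\mathcal F$.*

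1. *For $2\le p'<r$, the probability of any rejection up to time $t$ is at most $C_{p'}N^{-p'/2}$.*
2. *For every $N\ge1$, with $1/\infty=0$,*
$$D_N\le\frac CN\sum_{n=1}^N\Big(\frac Nn\Big)^{1/r}e_n+\frac C{\sqrt N}\sup_{\phi\in\mathcal F}|(\pi_t,\phi)|.\tag{5}$$
3. *For every $N\ge N_0$, we have $D_N\ge c\,e_N$.*

For $\mathcal F=\{\phi\}$ and $p=4$, (5) gives $D_N^4\le C\,(\pi_t,|\phi|^4)/N^2$. This is the bound of [4, Theorem 3.1] for the capped algorithm. The assumption made there, that $|\phi|^4g$ is bounded, implies H2, and no bounds on $f$ or $g$ are needed here.

*Proof.* By monotone convergence we may take $\mathcal F$ finite. Let $\Phi=(\phi)_{\phi\in\mathcal F}$ and $\Psi=\Phi-(\pi_t,\Phi)$. Write $|\cdot|$ for the maximum norm on $\mathbb R^{\mathcal F}$, and $\|U\|_p=(\mathbb E|U|^p)^{1/p}$. Constants may change from line to line.

With $\tilde D_N=\|(\pi_t^N,\Psi)\|_p$ we have

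$$D_N^p=\tilde D_N^p+|(\pi_t,\Phi)|^p\,P(\text{the filter stops by time }t).$$

It therefore suffices to prove part 1 and

$$\tilde D_N\le\frac CN\sum_{n=1}^N\Big(\frac Nn\Big)^{1/r}e_n\quad(N\ge1),\qquad\tilde D_N\ge c\,e_N\quad(N\ge N_0).\tag{6}$$

**Step 1: sums of independent vectors.** Throughout, $\varepsilon,\varepsilon_i$ are independent fair signs. We use four standard facts [14, 16].

- **(S1)** If the $V_i$ are independent and symmetric and $0\le a_i\le b_i$, then $\|\sum a_iV_i\|_p\le\|\sum b_iV_i\|_p$. In particular, deleting terms does not increase the norm.
- **(S2)** For independent integrable $U_i$,
$$\tfrac12\Big\|\sum\varepsilon_i(U_i-\mathbb EU_i)\Big\|_p\le\Big\|\sum(U_i-\mathbb EU_i)\Big\|_p\le2\Big\|\sum\varepsilon_iU_i\Big\|_p.$$
- **(S3)** Let the $V_i$ be independent and symmetric, with independent copies $V_{il}$, and let the $M_i$ be independent Poisson(1) variables. Then $\|\sum_iV_i\|_p\le2\|\sum_i\sum_{l\le M_i}V_{il}\|_p$.
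- **(S4)** If the $V_i$ are i.i.d. and symmetric, and $M$ is an independent random count, then $\|\sum_{i\le M}V_i\|_p\le\|\lceil M/n\rceil\|_p\,\|\sum_{i\le n}V_i\|_p$.

For (S3), delete the terms with $l\ge2$ and apply Jensen's inequality to the indicators of $\{M_i\ge1\}$. For (S4), split the sum into blocks of length at most $n$.

Let $S(\lambda)=\|\sum_{i\le M}\varepsilon_i\Psi(X_i)\|_p$ with $M\sim\text{Poisson}(\lambda)$. This function is nondecreasing and subadditive. Since $\mathbb EM^p\le C\lambda$ for $\lambda\le1$, and $\|M\|_p\le Cn$ for $\lambda\le n$, facts (S2) and (S4) give

$$S(\lambda)\le C\lambda^{1/p}e_1\quad(\lambda\le1),\qquad S(\lambda)\le Cn\,e_n\quad(\lambda\le n).\tag{7}$$

**Step 2: stages and marks.** Divide the algorithm into stages $k=0,\dots,2t$, and let $\mathcal G_k$ be the history through stage $k$. The particles of stage $2s$ are the $x_s^i$. Those of stage $2s-1$ are the $\xi_s^i$ of the last attempt at time $s$. Let $\Gamma_k$ be their empirical measure, with $\Gamma_k=0$ if the stage is not reached. Define

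$$\begin{aligned}
\nu_{2s-1}&=\mu_s,&Q_{2s-1}(x,\cdot)&=\delta_x\otimes q_s(\cdot\mid x),&\omega_{2s-1}&=1+\rho_s,\\
\nu_{2s}&=\pi_s,&Q_{2s}((x,x'),\cdot)&=c_s^{-1}\rho_s(x,x')\,\delta_{x'},&\omega_{2s}&=1.
\end{aligned}$$

Then $\nu_{k-1}Q_k=\nu_k$.

Let $\Gamma_k'$ be the empirical measure of the first attempt when $k$ is odd, and put $\Gamma'_k=\Gamma_k$ when $k$ is even. Given $\mathcal G_{k-1}$, the particles $\zeta_k^i$ of $\Gamma_k'$ are independent, and

$$\mathbb E[\Gamma_k'\mid\mathcal G_{k-1}]=a_k\Gamma_{k-1}Q_k,\qquad0\le a_k\le A:=\max_{s\le t}c_s/\gamma_s.\tag{8}$$

Here $a_{2s-1}=1$ by double stochasticity, while $a_{2s}$ is $c_s/c_s^N$ after acceptance and zero otherwise. There are at most $m$ attempts, so every measurable functional $L\ge0$ satisfies

$$\mathbb E\,L(\Gamma_k)\le m\,\mathbb E\,L(\Gamma_k').\tag{9}$$

In particular $\mathbb E\Gamma_k$ and $\mathbb E\Gamma_k'$ are at most $C\nu_k$, so $\nu_k$-null sets can be ignored.

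A *mark* $V$ at stage $k$ is a kernel that assigns to each point $\zeta$ a symmetric law on $\mathbb R^{\mathcal F}$. We write $V(\zeta)$ for a draw from this law. Give the particles conditionally independent marks, and let $T_k(V)$ and $T_k'(V)$ be the sums of the marks over $\Gamma_k$ and $\Gamma_k'$.

**Step 3: a branching process.** Consider a tree whose root has law $\nu_0$. An individual at $\zeta$ in generation $k-1$ has children forming a Poisson process of intensity $AQ_k(\zeta,\cdot)$, independently of the other individuals. Call the members of generation $2t$ *leaves*. Let $Z$ be their number and $z_1,\dots,z_Z$ their positions, listed in uniformly random order. We claim that

$$P(Z\ge l,\ z_l\in\cdot)\le C\,b_l\,\pi_t,\qquad b_l=\begin{cases}l^{-r},&r<\infty,\\2^{-l},&r=\infty.\end{cases}\tag{10}$$

Fix $F\ge0$ and put $\Sigma=\sum_lF(z_l)$. Write $\mathbb E_{k,\zeta}$ for expectation when the tree starts from $\zeta$ in generation $k$. The function $v_k(\zeta)=\mathbb E_{k,\zeta}\Sigma$ satisfies $(\nu_k,v_k)=A^{2t-k}(\pi_t,F)$. We use the Mecke formula [17]: for a Poisson process $\eta$ of intensity $\lambda$ and $L\ge0$,

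$$\mathbb E\sum_{z\in\eta}L(z,\eta)=\int\mathbb E\,L(z,\eta+\delta_z)\,\lambda(\mathrm dz).$$

Suppose first that $r<\infty$. A sum of a Poisson($\lambda$) number of independent copies of $Y$ has $L^{r-1}$ norm at most $C(1+\lambda)\|Y\|_{r-1}$. Backward induction on $k$ and the forward condition thus give

$$\mathbb E_{k,\zeta}Z^{r-1}\le C\,\omega_k(\zeta)^{r-1}.$$

Put $u_k(\zeta)=\mathbb E_{k,\zeta}[Z^{r-1}\Sigma]$, and apply the Mecke formula to the children together with their subtrees. The leaf count becomes that of the distinguished child plus an independent copy of the parent's count. Hence

$$u_{k-1}\le C\big(Q_ku_k+\omega_{k-1}^{r-1}\,Q_kv_k\big).$$

The $\nu_{k-1}$-integral of the last term is at most $C(\nu_k,v_k)$. This is immediate for odd $k$, and follows from the backward condition for even $k$. Since $u_{2t}=F$, we obtain $\mathbb E[Z^{r-1}\Sigma]\le C(\pi_t,F)$. By the random ordering,

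$$\mathbb E[F(z_l);Z\ge l]=\mathbb E[Z^{-1}\Sigma;Z\ge l]\le C\,l^{-r}(\pi_t,F).$$

For $r=\infty$, put $h_k(\zeta)=\mathbb E_{k,\zeta}2^Z$ and $u_k(\zeta)=\mathbb E_{k,\zeta}[2^Z\Sigma]$. Then $h_{2t}=2$ and $h_{k-1}=\exp\{AQ_k(h_k-1)\}$, so every $h_k$ is bounded. The Mecke formula gives $u_{k-1}=Ah_{k-1}Q_ku_k$. Thus $\mathbb E[2^Z\Sigma]\le C(\pi_t,F)$, and (10) follows again.

**Step 4: the upper bound.** Put $\Psi_{2t}=\Psi$ and $\Psi_{k-1}=Q_k\Psi_k$, so that $(\nu_k,\Psi_k)=0$. By (8), (9) and the conditional form of (S2),

$$\|(\Gamma_k,\Psi_k)\|_p\le mA\,\|(\Gamma_{k-1},\Psi_{k-1})\|_p+\frac{2m}N\|T_k'(\varepsilon\Psi_k)\|_p.\tag{11}$$

For $k=0$ the first term is absent.

Fix $k$. Let $W_k(\zeta)$ be one fair sign times the sum of $\Psi$ over the leaves of a tree started from $\zeta$ in generation $k$. That sum has mean $A^{2t-k}\Psi_k(\zeta)$, and $A\ge1$. Jensen's inequality therefore gives

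$$\|T_k'(\varepsilon\Psi_k)\|_p\le\|T_k'(W_k)\|_p.$$

For $1\le j\le k$, define $W_{j-1}(\zeta)$ as the sum of independent marks $W_j$ over the children of $\zeta$.

Condition on $\mathcal G_{j-1}$ and apply (S3) to $T_j'(W_j)$. By (8), this replaces the particles by a Poisson process of intensity $Na_j\Gamma_{j-1}Q_j$. By (S1) we may raise the intensity to $NA\Gamma_{j-1}Q_j$. The resulting sum has the conditional law of $T_{j-1}(W_{j-1})$. With (9), this yields

$$\|T_j'(W_j)\|_p\le2m\,\|T_{j-1}'(W_{j-1})\|_p.$$

After $k$ such steps we reach $T_0(W_0)$, which is a sum over $N$ independent trees.

Split this sum according to the rank $l$ of a leaf within its tree. For fixed $l$, the $N$ contributions are independent, each with the law of $\varepsilon1_{\{Z\ge l\}}\Psi(z_l)$. By (S3), (10) and (S1), their sum has norm at most $2S(CNb_l)$. Minkowski's inequality and the subadditivity of $S$ now give

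$$\|T_k'(\varepsilon\Psi_k)\|_p\le C\sum_{l\ge1}S(Nb_l)\le C\int_0^NS(\lambda)\Big(\frac N\lambda\Big)^{1/r}\frac{\mathrm d\lambda}\lambda\le C\sum_{n=1}^N\Big(\frac Nn\Big)^{1/r}e_n.$$

The second inequality compares a monotone sum with an integral, using $S(N)\le2S(N/2)$ for the first term. The third uses (7), and the integral over $(0,1)$ converges because $r>p$. Iterating (11) proves the upper bound in (6).

**Step 5: the probability of rejection.** The time of the first rejection does not depend on $m$, so let $m=1$. A rejection at time $s$ requires $|(\Gamma_{2s-1},\rho_s-c_s)|>c_s-\gamma_s$.

The conditional mean of $(\Gamma_{2s-1},\rho_s-c_s)$ is $(\Gamma_{2s-2},h)$, where $h=Q_{2s-1}\rho_s-c_s$ is bounded and $(\pi_{s-1},h)=0$. Step 4, at time $s-1$ with exponent $p'$ and class $\{h\}$, shows that its $L^{p'}$ norm is $O(N^{-1/2})$. For $s=1$ this is the bound for independent samples. The deviation from the conditional mean has the same order, by the Marcinkiewicz–Zygmund inequality and the forward condition. Markov's inequality and a sum over $s$ prove part 1.

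**Step 6: removing a rare event.** Let $V_1,\dots,V_N\in L^p$ be independent and symmetric, with sum $T$. Let $J$ be an event such that $P(J)\le\epsilon$ and, for each $i$, $P(J\mid V_i)\le\epsilon$ on $\{V_i\ne0\}$. We show that

$$\mathbb E[|T|^p;J]\le C_p\sqrt\epsilon\ \mathbb E|T|^p.\tag{12}$$

Lévy's inequality [16] states that $P(\max_i|V_i|>u)\le2P(|T|>u)$. Take $u=4\|T\|_p$, so that $P(\max_i|V_i|\le u)\ge1/2$. Independence then gives

$$\sum_iP(|V_i|>u)\le1,\qquad\sum_i\mathbb E[|V_i|^p;|V_i|>u]\le2\,\mathbb E\max_i|V_i|^p\le4\,\mathbb E|T|^p.$$

Write $T=T^\le+T^>$, according to whether $|V_i|\le u$. Symmetry gives $\|T^\le\|_p\le\|T\|_p$. For independent centered vectors, the Hoffmann-Jørgensen inequality [16, Theorem 6.20] reads

$$\Big\|\sum U_i\Big\|_{2p}\le C_p\Big(\Big\|\sum U_i\Big\|_1+\big\|\max_i|U_i|\big\|_{2p}\Big).$$

Hence $\|T^\le\|_{2p}\le C_p\|T\|_p$, and the Cauchy–Schwarz inequality bounds $\mathbb E[|T^\le|^p;J]$ as required.

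Next, with $n_i=\sum_{j\ne i}1_{\{|V_j|>u\}}$,

$$|T^>|^p\le\sum_i|V_i|^p1_{\{|V_i|>u\}}(1+n_i)^{p-1}.$$

The variable $n_i$ is independent of $V_i$. It is a sum of independent indicators with total mean at most one, so its moments are bounded. Applying Cauchy–Schwarz conditionally on $V_i$ completes the proof of (12).

**Step 7: the lower bound.** The filter with $m$ attempts agrees with the filter with one attempt until the latter stops. Thus $\tilde D_N$ is smallest for $m=1$, which we now assume. By the backward condition, there is $K$ such that

$$(\mu_s,\rho_s1_{\{\rho_s\le K\}}F)\ge\tfrac12c_s(\pi_s,F)\qquad(F\ge0,\ s\le t).\tag{13}$$

For a mark $V$ at stage $k$, let $R_N(V)$ be the $L^p$ norm of the sum of the marks of $N$ independent points from $\nu_k$. Call $V$ *admissible* if $R_1(V)<\infty$ and, when $k=2s-1$, it vanishes on $\{\rho_s>K\}$.

Let $\delta>0$, and let $\mathcal H$ be a finite set of real functions with $(\nu_k,h)=0$ and $|h|\le C\omega_k$. Put

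$$G_k(\mathcal H,\delta)=\{|(\Gamma_k,h)|\le\delta\text{ for all }h\in\mathcal H\}.$$

We prove by induction on $k$ that, for every such $\mathcal H$ and $\delta$,

$$\mathbb E[|T_k(V)|^p;G_k(\mathcal H,\delta)]\ge c\,R_N(V)^p\qquad(N\ge N_0),\tag{14}$$

where $c$ and $N_0$ depend neither on $\mathcal F$ nor on the admissible mark $V$.

Let $G'=G_{k-1}(Q_k\mathcal H,\delta/(2A))$, or the whole space if $k=0$. The functions in $Q_k\mathcal H$ meet the requirements of stage $k-1$. On $G'$, the conditional mean of each $(\Gamma_k,h)$ is at most $\delta/2$ in absolute value. The variables $h(\zeta_k^i)$ have bounded conditional second moments, and $h(\zeta_k^i)$ is bounded when the mark of $\zeta_k^i$ is nonzero.

By Chebyshev's inequality, (12) therefore applies on $G'$, conditionally on $\mathcal G_{k-1}$, with $J=G_k(\mathcal H,\delta)^c$ and $\epsilon=C/N$. For large $N$ we obtain

$$\mathbb E[|T_k(V)|^p;G_k(\mathcal H,\delta)]\ge\tfrac12\,\mathbb E[|T_k(V)|^p;G'].\tag{15}$$

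This proves (14) for $k=0$.

*Odd $k$.* Let $V'(x)$ be the mark of a point drawn from $Q_k(x,\cdot)$, so that $R_N(V')=R_N(V)$. Condition on $\mathcal G_{k-1}$, and use (S1) to keep only one child of each chosen ancestor. Ancestor $j$ is chosen with probability

$$1-\prod_i(1-\alpha_j^i)\ge1-e^{-1}>\tfrac12.$$

Jensen's inequality over the choices, followed by (S1), gives

$$\mathbb E[|T_k(V)|^p\mid\mathcal G_{k-1}]\ge c\,\mathbb E[|T_{k-1}(V')|^p\mid\mathcal G_{k-1}].\tag{16}$$

Now (15) and the induction hypothesis give (14).

*Even $k=2s>0$.* Shrink $G'$ by adding the function $\rho_s-c_s$ and reducing the tolerance to at most $c_s-\gamma_s$. On this event, either stage $k-1$ was not reached and all sums vanish, or $\gamma_s\le c_s^N\le2c_s$.

In the second case the $N$ marks are conditionally i.i.d. By (S4), replacing $N$ by a Poisson($N$) variable increases the norm by at most a constant factor. Particle $j$ then receives an independent Poisson($\rho_s(\xi_s^j)/c_s^N$) number of copies. Choose $\tau>0$ with $\tau z\le1-e^{-z/(2c_s)}$ on $[0,K]$. By deleting marks we can keep one copy of particle $j$ with probability $\tau\rho_s(\xi_s^j)1_{\{\rho_s(\xi_s^j)\le K\}}$, and none otherwise.

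Thus (16) holds on $G'$ for the admissible mark $V'$ that equals $V(x')$ with this probability and is zero otherwise. By (13), a point from $\mu_s$ leaves a retained state whose sub-probability law is at least $\frac12\tau c_s\pi_s$. A further thinning makes this an equality. Jensen's inequality over the retention indicators then gives $R_N(V')\ge\frac12\tau c_sR_N(V)$, which completes the induction.

Finally take $k=2t$, $V=\varepsilon\Psi$ and $\mathcal H=\emptyset$. Let $\bar\Psi=\mathbb E[(\pi_t^N,\Psi)\mid\mathcal G_{2t-1}]$, so that $\|\bar\Psi\|_p\le\tilde D_N$. When the last stage is reached, the $\Psi(x_t^i)$ are conditionally i.i.d. with mean $\bar\Psi$. By (S2) and (14),

$$c\,Ne_N\le\|T_{2t}(\varepsilon\Psi)\|_p\le2N\|(\pi_t^N,\Psi)-\bar\Psi\|_p+N\|\bar\Psi\|_p\le5N\tilde D_N.$$

This is the lower bound in (6). □

A class is *$\pi_t$-Donsker* if the empirical process of the $X_i$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight Gaussian process. Put $\mathbb G_N(\phi)=\sqrt N\,(\pi_t^N,\phi-(\pi_t,\phi))$. This is the scaled particle error unless the filter has stopped.

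**Corollary 3.2.** *Assume H0, H1 and H2.*

1. *$D_N\to0$ if and only if $e_N\to0$. For $0<\beta\le1/2$, $D_N=O(N^{-\beta})$ if and only if $e_N=O(N^{-\beta})$.*
2. *Let $\alpha$ be the identity and $\mathcal F\subset L^2(\pi_t)$. Then $\mathcal F$ is $\pi_t$-Donsker if and only if $\mathbb G_N$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight Gaussian process and $\sup_{\mathcal F}|\mathbb G_N|$ is uniformly integrable.*

*Proof.* Part 1 follows from Theorem 3.1 because $1/r<1/2$.

For part 2 we first check the finite-dimensional limits, by the classical argument of [18]. By Theorem 3.1(1) we may take $m=1$. Induction using (8) and Chebyshev's inequality shows that, in probability, $a_k\to1$ and $(\Gamma_k,h)\to(\nu_k,h)$ whenever $|h|\le C\omega_k$.

For one bounded function, write $(\Gamma_k,\Psi_k)=a_k(\Gamma_{k-1},\Psi_{k-1})+\Delta_k$. The conditional variance of $\sqrt N\Delta_k$ is

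$$(\Gamma_{k-1},Q_k(\Psi_k^2)-\Psi_{k-1}^2)\quad(k\text{ odd}),\qquad a_k(\Gamma_{k-1},Q_k(\Psi_k^2))-a_k^2(\Gamma_{k-1},\Psi_{k-1})^2\quad(k\text{ even}).$$

Both converge in probability to constants, and the forward condition gives Lyapunov's condition. Starting from the i.i.d. stage $k=0$, induction with conditional characteristic functions shows that $\mathbb G_N(\phi)$ is asymptotically centered normal. By (6), $\|\mathbb G_N(\phi)\|_2\le C\|\phi\|_{L^2(\pi_t)}$, so this extends to $L^2(\pi_t)$. Linearity gives joint convergence.

Weak convergence to a tight limit is now equivalent to asymptotic equicontinuity in probability for some totally bounded semimetric $d$ [14, Theorems 1.5.4 and 1.5.7]. Apply (6) with $p=1$ to $\mathcal F_\delta=\{\phi-\phi':d(\phi,\phi')<\delta\}$. Since $r>2$,

$$c\limsup_n\sqrt n\,e_n(\mathcal F_\delta)\le\limsup_N\mathbb E\sup_{\mathcal F_\delta}|\mathbb G_N|\le C\limsup_n\sqrt n\,e_n(\mathcal F_\delta),\tag{17}$$

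with constants independent of $\delta$.

If $\mathcal F$ is Donsker, the supremum of its empirical process is bounded in $L^{3/2}$ [14, Lemma 2.3.11]. Its equicontinuity therefore holds in mean, and passes to $\mathbb G_N$ by (17). Uniform integrability follows from (6) with $p=3/2$. Conversely, equicontinuity and uniform integrability of $\mathbb G_N$ give equicontinuity in mean, which (17) passes to the empirical process. □

## 4. PRACTICAL IMPLICATIONS

Under H0 and H1, a uniform rate for the filter can be found by studying independent samples. The following cases need no continuity of $f_s$, $g_s$ or $q_s$.

- *Wasserstein distance.* On $\mathbb R^d$, take a countable dense family of 1-Lipschitz functions vanishing at zero, and $p=1$. If $\pi_t$ has a finite third moment, then by [19], $e_n$ is $O(n^{-1/2})$ for $d=1$, $O(n^{-1/2}\log(1+n))$ for $d=2$, and $O(n^{-1/d})$ for $d\ge3$. By (5), $D_N$ obeys the same bounds.
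- *Convex regions.* If $\pi_t$ has a bounded density on a bounded subset of $\mathbb R^2$, the convex sets form a Donsker class [14, Section 2.7]. The filter thus has the rate $N^{-1/2}$ in $L^1$, uniformly over convex polygons with rational vertices. This class shatters arbitrarily large finite sets, so the uniform covering conditions of [9] fail.

**Example 4.1** (Unbounded weights). Take the Gaussian random walk of [4, Example 4.1], with a nondegenerate Gaussian initial law. Multiply the variance of the optimal importance distribution by $\kappa<1$. The weights are then unbounded, and Gaussian integration gives the forward condition when $\kappa>1-1/r$.

Given $x_s$ and $y_{1:s}$, the state $x_{s-1}$ is Gaussian, with a mean that is affine and nonconstant in $x_s$. For $\kappa$ near one, $\mathbb E[\rho_s^{r-1}\mid x_s,y_{1:s}]$ is therefore the exponential of a quadratic in $x_s$. The leading coefficient is continuous in $\kappa$. It is negative at $\kappa=1$, where $\rho_s=p(y_s\mid x_{s-1})$. For given $t$ and finite $r$, H1 thus holds for all $\kappa<1$ close enough to one.

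**Example 4.2** (The backward condition). Let $t=1$, let $\alpha$ be the identity, and assume H0. Suppose that $\pi_1$ has no atoms and $(\mu_1,\rho_1^2)<\infty$. *If the backward condition fails with exponent $2$, then for $p=1$ there is a countable class of indicators with $e_n=O(n^{-1/2})$ and $\sqrt ND_N\to\infty$.*

Define $b$ by $(\pi_1,bF)=c_1^{-2}(\mu_1,\rho_1^2F)$. This function is essentially unbounded. Choose disjoint sets $B_k$, $k\ge1$, with $0<\pi_1(B_k)\le4^{-k}$ and $b\ge16^k$ on $B_k$. Split $B_k$ into $\lceil4^{-k}/\pi_1(B_k)\rceil$ cells $I$ of equal mass. Then

$$2^{-k}\le\sum_{I\subset B_k}\sqrt{\pi_1(I)}\le2^{1-k}.$$

Let $\mathcal F$ consist of the indicators of finite unions of cells. We have $e_n\le\sum_I\sqrt{\pi_1(I)/n}\le2/\sqrt n$.

The first attempt consists of i.i.d. pairs and is accepted with probability tending to one. For $I\subset B_k$, the scaled error of its weighted estimate of $\pi_1(I)$ is asymptotically normal, with variance

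$$\sigma_I^2=\big(\pi_1,b\,(1_I-\pi_1(I))^2\big)\ge\tfrac12\,16^k\pi_1(I).$$

Resampling does not reduce the expected absolute error, by Jensen's inequality. The supremum over $\mathcal F$ is at least half the sum of the absolute errors of the cells. Fatou's lemma gives $\liminf\sqrt ND_N\ge c\sum_I\sigma_I=\infty$.

If $\rho_1$ depends only on $x_1$, then $b=\rho_1/c_1$. In that case the rate $N^{-1/2}$ carries over for every class of sets only if the weights are essentially bounded. For a single bounded function, forward moments are enough [6].

**Example 4.3** (The average in (5)). The sequence $ne_n$ is nondecreasing, so for $r=\infty$ the first term of (5) is at most $C(1+\log N)e_N$. It cannot be replaced by $Ce_N$.

Take $t=p=1$, $\rho_1\equiv1$, and $f_1=q_1$ uniform on $[0,1)$. Let $\mathcal F$ consist of the indicators of the $N^3$ equal subintervals. The largest cell count of an independent sample is at most one plus the number of colliding pairs, so $e_N\le2/N$. Resampling throws $N$ balls into $N$ bins, and the largest load is of order $\log N/\log\log N$ with high probability [20]. Hence $D_N\ge c\,e_N\log N/\log\log N$ for large $N$.

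**Example 4.4** (Unlimited redrawing). Let $t=1$, let $\alpha$ be the identity, and put $I_k=[k,k+1)$. For $k\ge1$, let $\pi_0$ have density $2^{-k}$ on $I_k$, and set $g_1(y_1\mid x)=2^{-k^2}$ and $\phi(x)=2^{k^2/4}$ there. All three vanish elsewhere.

From $x\in I_k$, let $f_1$ be uniform on $I_k$. Let $q_1$ be uniform on $I_k$ with probability $2^{-k^2}$, and uniform on $I_0$ otherwise. Then the density of $f_1$ and the functions $g_1$, $\rho_1$ and $|\phi|^4g_1$ are at most one, so the hypotheses of [4] hold.

With probability $2^{-kN}$ all initial particles lie in $I_k$. For $0<\gamma_1<c_1$, unlimited redrawing then returns the estimate $2^{k^2/4}$. Its fourth moment is at least $\sum_k2^{k^2-kN}=\infty$ for every $N$.

The cap can be removed if, in addition to H0–H2, $\rho_t\sup_{\mathcal F}|\phi|^p$ is bounded by a constant $B$. For the bootstrap filter, one function and $p=4$, this is the test function condition of [4]. Let an endless loop return zero. The uncapped filter differs from the capped one only after a rejection. Given the history before the last resampling, the supremum of its estimates has $p$th moment at most $B/\gamma_t$. By Theorem 3.1(1), (5) then holds with the additional term $CB^{1/p}N^{-1/2}$.

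## 5. CONCLUSION

We have strengthened the single-function $L^4$ bound of [4] to a two-sided $L^p$ comparison with exact sampling. It holds at a fixed time, for the capped algorithm under H0 and H1, over every countable class with a $p$-integrable envelope. For the usual ancestor assignment it yields a functional central limit theorem over every such Donsker class. The examples show that the backward condition cannot be dropped, that the average in the upper bound cannot be replaced by its last term, and that the cap is needed in general. The dependence of the constants on time, and the borderline case $r=\max\{p,2\}$, are not settled here.
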